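# Local Structure Recovery of Chain Graphs from Small Marginals: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

This paper asks how many variables must be observed together to recover an edge of a chain graph. The distribution is discrete, positive, and faithful, and an undirected independence graph on the $n$ variables is known beforehand. Suppose that this graph is triangle-free and that $k\ge2$ vertices cut all other paths between the ends of the edge. If the relevant probabilities and nonzero dependences are bounded below, a bounded number of observations of at most $k+1$ variables each decides whether the edge is present. We prove that this is sharp in the worst case. With at most $k$ variables at a time, $n^{\Omega(1)}$ observations are needed, and no polynomial-time procedure exists unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even for Ising models with bounded degree and bounded parameters, which are determined by their two-way marginals.

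## 1. Introduction

Chain graphs (CGs) describe conditional independence among variables that are linked partly by directed and partly by symmetric relations [1–3]. In many studies no subject is measured on all variables. A split questionnaire [4], for instance, gives each respondent only a block of the questions, so that the data come from several overlapping marginal distributions. Structure recovery from such data has been studied in [5, 6]. When some independences are known beforehand, the recovery can be decomposed along a tree of separators [7, 8]. Zhao, Luo, and Xi [9] showed that the edges of a CG at a set $A$ can be recovered from the marginal distribution of $A\cup C$ if $C$ separates $A$ from the remaining variables, and they suggested using this condition to design split questionnaires. These sufficient conditions leave open how short the questionnaires can be, and whether a separator has to be observed at all.

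A related question has arisen for Markov networks. A positive Markov network is determined by its clique marginals [10], but computing its parameters from the sufficient statistics is intractable [11, 12]. In contrast, Ising models with bounded degree and bounded parameters can be learned efficiently from complete observations [13], and also from moments whose order grows with the interaction strength [14]. The hardness results in [11, 12] concern moments of order at most two and do not apply when higher-order marginals are available. Hardness is also known when some variables are never observed [15].

In this paper, the prior knowledge is an undirected independence graph $U$, and the distribution is discrete, positive, and faithful to an unknown CG. A *cut* for an edge $uv$ of $U$ is a set of other vertices that meets every other path from $u$ to $v$. We first give two exact conditions with short proofs. Independence statements decide the edge if and only if the blocks are large enough to hold $u$, $v$, and a cut. Marginal distributions determine the Markov equivalence class if and only if the blocks cover the nontrivial cliques of $U$. Thus for triangle-free $U$, pairs of variables suffice in principle.

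Our main result is that the size of a cut nevertheless governs efficient recovery. Let $U$ be triangle-free, let the cut have size $k\ge2$, and let the local probabilities and nonzero dependences be bounded below. Three blocks of size at most $k+1$ then decide the edge with a bounded number of observations. Blocks of size $k$, even if all are available, require $n^{\Omega(1)}$ observations in the worst case, and they admit no polynomial-time procedure unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. So the computational barrier found in [11, 12] occurs for marginals of every fixed order, and already for the presence of a single edge.

Section 2 fixes the terminology. Section 3 gives the conditions for recovery, and Section 4 proves the lower bounds. Section 5 discusses their scope.

## 2. Notation and Definitions

A CG $G$ on a set $V$ of $n$ vertices has lines $a-b$ and arrows $a\to b$. A path or cycle is *descending* if it traverses each of its arrows forwards, and in a CG no descending cycle contains an arrow. The *chain components* are the connected components formed by the lines. A set $R$ is *ancestral* if it contains every vertex from which a descending path leads into $R$. We write $\mathrm{An}(X)$ for the smallest ancestral set containing $X$, and $G_R$ for the subgraph induced by $R$.

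A *complex* is an induced path $a\to c_1-\cdots-c_r\leftarrow b$ with $r\ge1$. Its *parents* are $a,b$ and its *region* is $\{c_1,\dots,c_r\}$. The *moral graph* $G^m$ is obtained from the skeleton by joining the parents of every complex or, equivalently, any two parents of the same chain component. A set $Z$ *c-separates* $X$ and $Y$ if it separates them in $(G_{\mathrm{An}(X\cup Y\cup Z)})^m$. This agrees with the definition by routes [3]. Two CGs are Markov equivalent exactly when they have the same skeleton and the same complexes [2].

Every variable has finitely many states, at least two, and all distributions on $V$ are strictly positive. A distribution $P$ is *faithful* to $G$ if its conditional independences are exactly the c-separations of $G$.

The *prior graph* $U$ is an undirected graph on $V$ with at least one edge, and $\mathcal C(U)$ is the class of CGs $G$ with $G^m\subseteq U$. Cliques are maximal complete sets. If $P$ is faithful to a member of $\mathcal C(U)$, then $P$ factorizes over the cliques of $U$ [1]. A *design* is a family of subsets of $V$, called *blocks*. An *observation* of a block $B$ is a draw from the marginal $P_B$. Different observations are independent.

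A *cut* for an edge $uv$ of $U$ is a set $S\subseteq V\setminus\{u,v\}$ that separates $u$ and $v$ in $U-uv$. Put $S^+=S\cup\{u,v\}$. Every complete set containing $u$ and $v$ lies in $S^+$. Let $\kappa(uv)$ be the least size of a cut, and let $\kappa(U)$ be its maximum over all edges. For $Z\subseteq S$, put
$$\Delta(u,v\mid Z)=\big\|P_{uvZ}-P_{uZ}P_{vZ}/P_Z\big\|_1 .$$
We call $P$ *$\gamma$-regular at $(uv,S)$* if every cell of $P_{S^+}$ is at least $\gamma$ and each $\Delta(u,v\mid Z)$, $Z\subseteq S$, is either zero or at least $\gamma$.

An *Ising model* on an undirected graph is a distribution
$$P(x)\propto\exp\Big(\sum_{st}J_{st}x_sx_t+\sum_s h_sx_s\Big),\qquad x\in\{-1,1\}^V,$$
where the first sum is over the edges. Almost all parameter values give a faithful distribution. Indeed, suppose that a path from $a$ to $b$ avoids $Z$. Unit couplings on this path and zero parameters elsewhere make $a$ and $b$ dependent given $Z$, so their independence is a nontrivial analytic condition.

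*Example 1.* Let $U$ be the cycle $u-a-b-v-u$, and let $G$ be the complex $u\to a-b\leftarrow v$. Then $G^m=U$. The set $\{a\}$ is a cut for $uv$, and $\kappa(U)=1$. The cliques of $U$ are its four edges.

## 3. Structure Recovery from Several Marginals

We begin with procedures that use only the independence statements within the blocks.

**Lemma 2.** *Let $G\in\mathcal C(U)$, and let $S$ be a cut for the edge $uv$ of $U$. If $R$ is ancestral and contains $u,v$, then $S\cap R$ c-separates $u$ and $v$ if and only if they are nonadjacent in $(G_R)^m$. In particular, $u$ and $v$ are nonadjacent in $G$ if and only if a subset of $S$ c-separates them.*

*Proof.* If they are nonadjacent in $(G_R)^m$, this graph is a subgraph of $U-uv$, so $S\cap R$ separates them in it. Since $\mathrm{An}(S^+\cap R)\subseteq R$, they are c-separated. If they are adjacent in $G$, no set c-separates them. If they are the parents of a complex of $G_R$, its region meets the cut $S$ and hence lies in $\mathrm{An}(S\cap R)$. So again they are not c-separated.

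For the last claim take $R=\mathrm{An}(\{u,v\})$. A complex of $G_R$ with parents $u,v$ would give a descending cycle containing an arrow. $\square$

If $U$ has the two cliques $A\cup C$ and $V\setminus A$, then $(A\cup C)\setminus\{u,v\}$ is a cut for every edge $uv$ with $u\in A$. Thus Lemma 2 contains Theorems 2 and 3 of [9]. The next theorem shows that cuts also suffice for the complexes. Its lower bound is close to a connectivity bound for Markov networks in [16], and its algorithm removes terminal sets in the manner of [17].

**Theorem 3.** *Suppose that the c-separations within all blocks of size at most $k$ are given.*

*(i) For an edge $uv$ of $U$, they determine for every $G\in\mathcal C(U)$ whether $u$ and $v$ are adjacent if and only if $k\ge\kappa(uv)+2$.*

*(ii) They determine the Markov equivalence class of every $G\in\mathcal C(U)$ if and only if $k\ge\kappa(U)+2$. In that case one block per edge of $U$ suffices, and a member of the class can be found in time $2^{\kappa(U)}n^{O(1)}$.*

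*Proof.* Both $U$ and $U-uv$ belong to $\mathcal C(U)$. If $|Z|<\kappa(uv)$, any path that uses $uv$ and avoids $Z$ can be rerouted in $U-uv$ while avoiding $Z$. So the two graphs have the same separations within blocks of size at most $\kappa(uv)+1$. This proves necessity in both parts. Sufficiency in (i) follows from Lemma 2.

For (ii), choose a smallest cut $S_{ab}$ for each edge $ab$ of $U$, and use the blocks $S_{ab}^+$. Lemma 2 gives the skeleton of $G$ and a c-separating set $T_{ab}$ for each edge $ab$ of $U$ that is absent from $G$.

Starting with $R=V$, we maintain the following property: there is a CG $G'$ equivalent to $G$ in which $R$ is ancestral and all edges with an end outside $R$ are known. By Lemma 2, applied to $G'$, we can compute $(G'_R)^m$. Hence we know which vertices are parents of complexes of $G'_R$.

For $\tau\subseteq R$, let $\mathrm{nb}(\tau)$ be the set of vertices of $R\setminus\tau$ adjacent to $\tau$ in the skeleton. Call a nonempty set $\tau$ that is connected in the skeleton *removable* if

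1. no vertex of $\tau$ is a parent of a complex of $G'_R$;
2. $\mathrm{nb}(\tau)$ is complete in $U$, and $T_{ab}\cap\tau=\emptyset$ for all $a,b\in\mathrm{nb}(\tau)$ that are nonadjacent in $G$.

A chain component of $G'_R$ without children in $R$ is removable, because no set meeting a component c-separates two of its parents. There are at most $1+n+n^22^{\kappa(U)}$ complete sets in $U$. We find a removable set by deleting each of them in turn from the skeleton on $R$ and testing the resulting components.

Given a removable $\tau$, form $G''$ from $G'$ by making the edges within $\tau$ lines and the edges from $\mathrm{nb}(\tau)$ to $\tau$ arrows. Then $G''$ is a CG in which $R\setminus\tau$ is ancestral. Complexes within $R\setminus\tau$, and those with region outside $R$, are unchanged. The other complexes of $G''$ are the induced paths with ends $a,b\in\mathrm{nb}(\tau)$ and nonempty interior in $\tau$.

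Such a path avoids $T_{ab}$. If it contained no complex of $G'$, it would lie in $\mathrm{An}(\{a,b\})$, contradicting c-separation by $T_{ab}$. So it contains a complex of $G'$, and by condition 1 this complex is the whole path. Conversely, suppose that a complex of $G'_R$ meets $\tau$. Its parents lie outside $\tau$, so it has a subpath of the form just considered. This subpath is a complex and must therefore be the whole complex.

Thus $G''$ is equivalent to $G'$. We replace $R$ by $R\setminus\tau$ and continue until $R$ is empty. $\square$

*Example 1 (continued).* The blocks $\{u,v,a\}$ and $\{a,b,v\}$ contain every edge of $U$ together with a cut. They give the skeleton and $T_{uv}=\emptyset$. The set $\{a,b\}$ is removable, so the complex is recovered although no block contains all of its vertices.

Next we allow the use of the marginal distributions themselves. The following is a standard quantitative form of Birch's uniqueness theorem [10].

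**Lemma 4.** *If $P\propto\exp\sum_B\phi_B(x_B)$ and $Q\propto\exp\sum_B\phi'_B(x_B)$, then*
$$\|P-Q\|_1^2\le\sum_B\|\phi_B-\phi'_B\|_\infty\,\|P_B-Q_B\|_1 .$$

*Proof.* By Pinsker's inequality in both directions, the left side is at most $\sum_x(P-Q)\log(P/Q)$. The normalizing constants cancel, and this sum equals $\sum_B\sum_{x_B}(P_B-Q_B)(\phi_B-\phi'_B)$. $\square$

**Theorem 5.** *The marginal distributions on a design determine the Markov equivalence class, for all distributions faithful to members of $\mathcal C(U)$, if and only if every clique of $U$ with at least two vertices lies in a block.*

*Proof.* Under this condition, Lemma 4 determines the joint distribution of the nonisolated vertices of $U$. The other variables are independent of everything else, so the class is determined.

Conversely, let a clique $K\supseteq\{u,v\}$ lie in no block. Let $P$ be an Ising model on $K$ faithful to the complete graph minus $uv$, and put $Q=P+\epsilon\prod_{s\in K}x_s$. All proper marginals of $P$ and $Q$ agree. For small $\epsilon>0$, every dependence of $P$ persists in $Q$. Moreover, for each value of the other variables, the determinant of the $2\times2$ table of $u,v$ changes from zero to $\pm\epsilon$ times the sum of its entries. So $Q$ is faithful to the complete graph on $K$. Extending both distributions by independent uniform variables gives equal marginals on every block. $\square$

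Theorem 5 fits a model to all $n$ variables. With a cut, the fitting can be done locally.

**Theorem 6.** *Fix $\gamma>0$. Let $P$ be faithful to $G\in\mathcal C(U)$ and $\gamma$-regular at $(uv,S)$. Take as blocks $S\cup\{u\}$, $S\cup\{v\}$, and the cliques of $U$ containing $u$ and $v$. For $0<\delta<1/2$, all statements $u\perp\!\!\!\perp v\mid Z$ with $Z\subseteq S$, and hence the adjacency of $u$ and $v$, can be decided with error probability at most $\delta$ from $O(\log(1/\delta))$ observations. The constant depends only on $\gamma$, and the time is polynomial.*

*If $P$ is $\gamma$-regular at a given cut for every edge of $U$, the Markov equivalence class can be recovered with probability at least $2/3$, in polynomial time, from $O(\log n)$ observations per block.*

*Proof.* No component of $U-S^+$ is adjacent to both $u$ and $v$. Summing the clique factorization over such a component therefore produces a function on $S\cup\{u\}$ or on $S\cup\{v\}$. Every clique inside $S^+$ lies in a block. Hence $P_{S^+}$ factorizes over the blocks.

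The table $P_{S^+}$ has at most $1/\gamma$ cells, so only finitely many shapes of tables and blocks occur. For each shape, the $\gamma$-regular tables that factorize over the blocks split into finitely many compact classes according to which $\Delta(u,v\mid Z)$ vanish. By Lemma 4, the map to the block marginals is injective. The images of the classes are thus separated by a positive distance that depends only on $\gamma$.

We compare the empirical marginals with a fixed, sufficiently fine finite net of each image. Hoeffding's inequality gives the error bound, and Lemma 2 gives the adjacency. The last claim follows from a union bound and the algorithm of Theorem 3, which works with any given cuts. $\square$

If $U$ is triangle-free and $|S|=k\ge1$, Theorem 6 uses three blocks of size at most $k+1$.

*Example 1 (continued).* The two-way tables of $\{u,a\}$, $\{v,a\}$, and $\{u,v\}$ determine the table of $\{u,v,a\}$. In the same way, two-way tables determine the table of $\{a,b,v\}$ and hence the complex. By Theorem 3, independence statements about pairs would not suffice for all of $\mathcal C(U)$.

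## 4. Hardness of Local Structure Recovery

We now show that the block size $k+1$ cannot be reduced. Fix $k\ge2$ and constants $c,\gamma>0$. An *instance* consists of

1. a triangle-free graph $U$ with maximum degree at most $4k+2$ and $\kappa(U)\le\max(k,5)$;
2. an edge $uv$ of $U$ and a cut $S$ for it of size $k$;
3. an Ising model $P$ that is faithful to $U$ or to $U-uv$, is $\gamma$-regular at $(uv,S)$, and has $|h_s|\le1/c$ at all vertices and $c\le|J_{st}|\le1/c$ on all of its edges.

A *$k$-block procedure* receives $U,u,v,S$ and requests observations of adaptively chosen blocks of size at most $k$. It may be randomized. On every instance it must decide with probability at least $2/3$ whether the edge $uv$ is present.

Such procedures exist, and they need only pairs and polynomially many observations. Choose an Ising model $Q$ on $U$, with parameters bounded by $1/c$, whose clique marginals are closest to the empirical ones. If the empirical errors are at most $\epsilon$, Lemma 4 gives $\|P-Q\|_1^2=O(n\epsilon)$. So $O(n^2\log n)$ observations per clique distinguish $\Delta(u,v\mid S)=0$ from $\Delta(u,v\mid S)\ge\gamma$.

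**Theorem 7.** *For every $k\ge2$ there are constants $c,\gamma,\varepsilon>0$ with the following properties.*

*(i) For infinitely many $n$, every $k$-block procedure needs at least $n^\varepsilon$ observations in the worst case.*

*(ii) No $k$-block procedure runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

We derive this from an unconditional statement: one edge can record the answer to any NP question, while each marginal of size $k$ essentially depends on only $k$ bits of the question. Distances between distributions are in total variation.

**Theorem 8.** *For every $k\ge2$ there are $c,\gamma>0$ such that the following holds for every language $\mathcal L$ in NP and all large $\ell$. There are instances $(U,uv,S,P_\xi)$, $\xi\in\{0,1\}^\ell$, with the same $U,uv,S$ and with $\ell\le n\le\ell^{O(1)}$, such that*

*(i) the edge $uv$ is present in $P_\xi$ if and only if $\xi\notin\mathcal L$;*

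*(ii) for every block $B$ of size at most $k$ there is a set $I(B)$ of at most $k$ indices such that the $B$-marginals of $P_\xi$ and $P_{\xi'}$ are within distance $2^{-\ell}$ whenever $\xi$ and $\xi'$ agree on $I(B)$.*

*Proof of Theorem 7 from Theorem 8.* Let $\xi^B$ be obtained from $\xi$ by setting the bits outside $I(B)$ to zero. Answer each request for a block $B$ by a draw from the $B$-marginal of $P_{\xi^B}$. Over $t$ requests, this changes the distribution of the run by at most $t2^{-\ell}$.

For (i), let $\mathcal L$ consist of the strings of odd parity. If $t<\ell/k$, the simulation reads fewer than $\ell$ bits of $\xi$, so for uniform $\xi$ its answer is correct with probability at most $1/2$. Hence at least $\ell/k$ observations are needed when $\ell$ is large.

For (ii), let $\mathcal L$ be NP-complete. As advice for length $\ell$, take $U,u,v,S$, all sets $I(B)$, and the $B$-marginals of $P_{\xi^B}$ for all $B$ and all values of $\xi^B$, rounded to $\ell$ binary digits. There are $O(n^k)$ blocks and at most $2^k$ tables per block, so the advice has polynomial size. With it, the simulation decides $\mathcal L$ in randomized polynomial time with success probability $2/3-o(1)$. Amplifying this probability and fixing the random bits gives $\mathcal L\in\mathrm{P/poly}$. $\square$

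The proof of Theorem 8 has two parts. We first construct a system of exact constraints that hides its answer from any $k$ local inspections, and we then realize it by an Ising model with bounded parameters.

The first part uses private multiparty computation [18, 19], in the way introduced for zero-knowledge proofs in [20]. Locally simulatable states were used to prove hardness of a quantum marginal problem in [21]. The second part stores bits in the phases of large graphs, as in [22], and uses defects on expanders [23] together with the exchange argument of [24].

Throughout, $L=2\ell$, $d=2k+1$, and $S=\{w_1,\dots,w_k\}$. We identify true with $+1$ and false with $-1$. The constants in error terms depend only on $k$.

The first lemma lets us extract a signal from $d$ noisy copies of a spin in such a way that knowing any $k$ of the copies does not affect its expectation.

**Lemma 9.** *There are a multilinear polynomial $g$ in $d$ variables with integer coefficients and a number $g_0>0$ such that, for $s\in\{-1,1\}$, we have $g(y)=sg_0$ whenever all but at most $k$ coordinates of $y$ equal $s/2$.*

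*Proof.* The polynomial $q(t)=\int_0^t(1-4z^2)^k\,dz$ is odd and has degree $d$. Its derivatives of orders $1,\dots,k$ vanish at $\pm1/2$, and $q(1/2)>0$. Replace each power $t^r$ by the average of the squarefree monomials of degree $r$ in $d$ variables. This gives a symmetric multilinear $g$ with $g(t,\dots,t)=q(t)$.

A partial derivative of $g$ in $r$ distinct variables equals $q^{(r)}(t)(d-r)!/d!$ at $(t,\dots,t)$. Taylor expansion at $(s/2,\dots,s/2)$ proves the claim. Finally, clear denominators. $\square$

We use the following theorem of Ben-Or, Goldwasser, and Wigderson [18], proved in full in [19]. Let the inputs of a Boolean circuit $f$ be divided among $m\ge2k+1$ parties. There is a protocol, with a fixed pattern of private messages and of size polynomial in $m$ and the size of $f$, that always computes $f$ correctly and has the following privacy property. The *view* of a party consists of its inputs, its random bits, and the messages it receives. For any set of at most $k$ parties, the joint distribution of their views depends only on their own inputs and the value of $f$. We run the protocol over a field of characteristic two, so that it needs only independent uniform bits.

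We take $(k+1)d+\ell$ parties. Each of the first $(k+1)d$ parties holds one bit $\sigma_j$, called a *port*. The ports are divided into $k+1$ groups of size $d$. Let $\Phi(\sigma)$ be the product of the values of $g$ on these groups, let $M$ be a power of two larger than $\max|\Phi|$, and put
$$\lambda=g_0^{k+1}/M .$$
Since $g_0$ is an average of values of $g$ on $\{-1,1\}^d$, we have $0<\lambda<1$. The number $\lambda$ depends only on $k$.

Each of the last $\ell$ parties holds one bit of $\xi$. In addition, every party holds a binary string, its *share*. The sum of all shares modulo two is read as a tuple $(z,y,y',r)$. Here $z\in\{0,1\}$, $y$ is a candidate witness for $\xi\in\mathcal L$, $y'\in\{0,1\}^L$, and $r\in\{0,\dots,2M-1\}$. The circuit $f$ accepts in exactly two cases:

1. $z=0$, the strings $y,y'$ are zero, and $r<M$;
2. $z=1$, $y$ is a witness, and $r<M+\Phi(\sigma)$.

Let $W$ be $2^L$ times the number of witnesses. For given ports, the number of accepted tuples is
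$$M+W\big(M+\Phi(\sigma)\big)=M(1+W)\Big(1+\zeta\,\frac{\Phi(\sigma)}{M}\Big),\qquad \zeta=\frac{W}{1+W}. \tag{1}$$
This number is positive. We have $\zeta=0$ if $\xi\notin\mathcal L$, and $\zeta\ge1-2^{-L}$ otherwise.

Write the whole protocol as a circuit of AND gates whose inputs are literals. A *clause* is a triple of literals, and it is satisfied when exactly one entry is true. Replace a gate $y=a\wedge b$ by
$$(\neg a,y,y_1),\qquad(\neg b,y,y_2),\qquad(y_1,y_2,y_3),$$
with new variables $y_1,y_2,y_3$. For given $a,b$ these clauses have exactly one solution, and it has $y=a\wedge b$. The clause $(a,\neg a,\neg a)$ forces a literal $a$ to be true. We use such clauses to fix the bits of $\xi$ and to force acceptance.

The solutions correspond bijectively to the choices of ports, shares, and random bits for which $f$ accepts. Only the signs in the clauses that fix $\xi$ depend on $\xi$. Each variable and each clause has an *owner*, a party whose view determines the values of the variables concerned. An input is owned by the party that holds it.

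Take two disjoint copies of this system, with separate parties. Assign the groups of ports to $u,w_1,\dots,w_k$ in the first copy and to $v,w_1,\dots,w_k$ in the second. Let $b(j)\in S^+$ be the vertex assigned to port $j$. Put $\rho=\lambda^2$ if $\xi\notin\mathcal L$, and $\rho=0$ otherwise. Let $\Pi_\xi$ be the distribution on pairs consisting of spins $x_{S^+}$ and a solution of both copies, with weight
$$(1+\rho x_ux_v)\prod_j\Big(1+\tfrac12x_{b(j)}\sigma_j\Big). \tag{2}$$

For a set $\mathcal P$ of parties and a set $B_1\subseteq S^+$, the *record* consists of the views of the parties in $\mathcal P$, the spins in $B_1$, and the spins $x_{b(j)}$ for the ports $j$ held by $\mathcal P$.

**Lemma 10.** *Put $\chi=x_{w_1}\cdots x_{w_k}$. Then*
$$\Pi_\xi(x_{S^+})=2^{-k-2}\Big(1+(\rho+\zeta^2\lambda^2)x_ux_v+\zeta\lambda(x_u+x_v)\chi\Big). \tag{3}$$
*If $|\mathcal P|+|B_1|\le k$ and $\xi,\xi'$ agree on the bits held by $\mathcal P$, then the distributions of the record under $\Pi_\xi$ and $\Pi_{\xi'}$ are within distance $O(2^{-L})$.*

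*Proof.* By (1), summing over shares and random bits contributes a factor proportional to $1+\zeta\Phi/M$ for each copy. Let $Y$ be the set of ports held by $\mathcal P$, so that $|Y|\le k$. Summing over any other port with its weight in (2) replaces it in the multilinear function $\Phi$ by $x_{b(j)}/2$. By Lemma 9, the weight of $(x_{S^+},\sigma_Y)$ is therefore proportional to
$$(1+\rho x_ux_v)(1+\zeta\lambda x_u\chi)(1+\zeta\lambda x_v\chi)\prod_{j\in Y}\Big(1+\tfrac12x_{b(j)}\sigma_j\Big).$$
Since $\rho\zeta=0$, this gives (3). It also shows that, given $x_{S^+}$, the ports in $Y$ are independent with means $x_{b(j)}/2$.

The record contains at most $k$ spins of $S^+$. The monomials $x_u\chi$ and $x_v\chi$ have degree $k+1$, so they vanish from the marginal of these spins. Furthermore, $\rho+\zeta^2\lambda^2=\lambda^2+O(2^{-L})$ for every $\xi$. Thus the joint distribution of the recorded spins and ports is independent of $\xi$ up to $O(2^{-L})$.

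Given $x_{S^+}$ and all ports, the shares held by $\mathcal P$ are independent and uniform, because in each copy only the sum of all shares is constrained. Given $x_{S^+}$ and all inputs, the random bits are independent and uniform, and $f$ accepts in both copies. By privacy, the distribution of the recorded views then depends only on the inputs held by $\mathcal P$. $\square$

We turn to the Ising model. There is an absolute constant $\eta>0$ such that, for all large even $N$, some triangle-free cubic graph $H$ on $N$ vertices has at least $\eta|Y|$ edges leaving every set $Y$ with $|Y|\le N/2$. Indeed, a random cubic graph has this expansion with probability tending to one [25], and it is triangle-free with probability bounded away from zero [26].

First form an auxiliary graph $\Gamma$. For each variable of the two clause systems, take a path with one node for each occurrence of the variable in a clause or as a port. A variable without occurrences gets a single node. To each occurrence node attach a path of $2L$ new nodes, called an *arm*, whose last node is its *tip*. All edges so far are *wires*. Finally, join the three tips of each clause in a triangle. The number $|\Gamma|$ of nodes is at least $L$ and is polynomial in $\ell$.

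Take $H$ with $N=4|\Gamma|$. Fix a vertex $i_0$ of $H$ and a fixed-point-free involution $\iota$ of its vertices. A *site* is a pair $(a,i)$ with $a\in\Gamma$ and $i\in H$. The sites with the same $a$ form a *column*. The graph $F$ on the sites has the edges

- $(a,i)(a,i')$ for each edge $ii'$ of $H$;
- $(a,i)(a',i)$ for each wire $aa'$;
- $(a,i)(a',\iota i)$ for distinct tips $a,a'$ of one clause.

It has maximum degree at most six. To obtain $U$, add the vertices of $S^+$ and the edge $uv$. For each port $j$, also join $b(j)$ to the site $s_j=(a_j,i_0)$, where $a_j$ is the tip of its arm.

Edges between two columns form a matching, and the involution prevents triangles at the clauses. Hence $U$ is triangle-free. Every site has degree at most six in $U$, and every vertex of $S^+$ has degree at most $2d=4k+2$. The set $S$ is a cut for $uv$. Every other edge has a site as an end, and the other neighbours of that site form a cut of size at most five. So $U$ meets the requirements for an instance, and it does not depend on $\xi$.

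For a clause, let $t_{r,i}\in\{0,1\}$ be the truth value of its $r$th literal, read from the $i$th site of the corresponding tip. Define the energy $E(x)$ as the sum of the following terms:

- $\beta$ for each edge within a column whose spins differ;
- $1$ for each edge along a wire whose spins differ;
- $\sum_{i\in H}\big(1-\sum_rt_{r,i}+\sum_{r\ne r'}t_{r,i}\,t_{r',\iota i}\big)$ for each clause, where $(r,r')$ runs over ordered pairs.

Put
$$P_\xi(x)\propto(1+\rho x_ux_v)\prod_j\big(1+\theta x_{b(j)}x_{s_j}\big)\,e^{-E(x)}. \tag{4}$$
Here $\beta$ is the absolute constant defined by $e^{10-\beta\eta}=2^{-16}$, and $\theta\in[1/2,2/3]$ is chosen below. This is an Ising model with bounded fields. Its couplings are $\beta/2$, $\pm1/2$, $\operatorname{artanh}\theta$, and, on $uv$, $\operatorname{artanh}\rho$.

Let the *phase* $\sigma_a$ of a column be its majority spin, with ties decided by the site $(a,i_0)$. Let $D$ be the set of sites that disagree with their phase, and let $\delta_s$ be the indicator of $s\in D$. Call the sets $D$ that arise in this way *admissible*. Admissibility is a condition on each column separately, does not depend on $\sigma$, and passes to subsets. An admissible set has at most $N/2$ sites in each column, and every set with fewer than $N/2$ sites in each column is admissible.

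Substituting $x_{(a,i)}=\sigma_a(1-2\delta_{(a,i)})$ gives $e^{-E(x)}=e^{-Ne(\sigma)}w(D)$, where
$$w(D)=\exp\Big(-\beta|\partial D|-\sum_s\alpha_s\delta_s-\sum_{st}\alpha_{st}\delta_s\delta_t\Big). \tag{5}$$
Here $\partial D$ is the set of edges within columns that have exactly one end in $D$, and $st$ runs over the edges between columns. The integer $e(\sigma)$ is the number of wires with unequal phases plus the sum of $(t_1+t_2+t_3-1)^2$ over the clauses, with truth values read from the phases. It is at least the number of violated wires and clauses. The phase vectors with $e(\sigma)=0$ are exactly the solutions of the clause systems.

The coefficients $\alpha$ are sums of contributions from wires and clauses. The contribution of a wire depends only on whether its two phases agree, and that of a clause depends only on its three truth values. A wire contributes $\pm1$ to a site, a clause contributes at most $3$ in absolute value, and $|\alpha_{st}|=2$. Each port factor in (4) is a constant times $e^{-\alpha\delta_{s_j}}$ with $|\alpha|\le\log5$, where $\alpha$ depends only on $x_{b(j)}\sigma_{a_j}$. Thus all coefficients lie in $[-4,4]$, with or without the port factors.

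A *defect model* is a distribution on admissible sets proportional to (5), with arbitrary coefficients in $[-4,4]$. Its partition function is $\Xi=\sum_Dw(D)$. Under $P_\xi$, the conditional distribution of $D$ given $(x_{S^+},\sigma)$ is a defect model.

**Lemma 11.** *Put $p=2^{-9}$.*

*(i) In every defect model, $\Pr(Y\subseteq D)\le p^{|Y|}$ for every set $Y$ of sites.*

*(ii) Suppose that two defect models have the same coefficients on the sites within distance $L$ of a set $B$ in $F$, and on the edges between these sites. Then their distributions of $D\cap B$ are within distance $2^{|B|+1-L}$.*

*Proof.* Call $K$ *rooted in $Y$* if $Y\subseteq K$ and every component of $K$ meets $Y$. Open each site independently with probability $1/2$. The event that $K$ is open and all its outside neighbours are closed has probability at least $2^{-7|K|}$. These events are disjoint for different sets rooted in $Y$. Hence
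$$\sum_{K\text{ rooted in }Y}2^{-7|K|}\le1. \tag{6}$$

Every site has at most three neighbours in other columns. By expansion, an admissible set $K$ therefore has $w(K)\le e^{(10-\beta\eta)|K|}=2^{-16|K|}$. If $K$ is a union of components of $D$, then $w(D)=w(K)w(D\setminus K)$ and $D\setminus K$ is admissible. So this event has probability at most $2^{-16|K|}$. If $Y\subseteq D$, it occurs for some $K$ rooted in $Y$, and (6) gives (i).

For (ii), draw $D$ and $D'$ independently from the two models. By (i), $\Pr(Y\subseteq D\cup D')\le(2p)^{|Y|}=2^{-8|Y|}$. Let $K$ be the union of the components of $D\cup D'$ that meet $B$. Call the pair *good* if $|K|<L$ and $D\cup D'$ has fewer than $N/2$ sites in every column. Applying (6) to each subset of $B$, we see that the pair fails to be good with probability at most
$$2^{|B|-L}+|\Gamma|\,2^N2^{-4N}\le2^{|B|+1-L}.$$

On good pairs, exchange $D\cap K$ and $D'\cap K$. This leaves $D\cup D'$ unchanged, so it is an involution of the good admissible pairs. It preserves the product of the weights, because weights multiply over components and the two models agree on subsets of $K$. It also exchanges $D\cap B$ and $D'\cap B$. This proves (ii). $\square$

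To *isolate* some arms means to set all coefficients to zero except those on the sites of these arms and on the edges between such sites. The defect model then factorizes into these arms and the rest. Consider an isolated port arm, with agreeing phases on all wires and without its port factor. Let $\mu$ be the expectation of $1-2\delta_{s_j}$ in this model. It is the same for all ports, and $1-2p\le\mu\le1$. We choose $\theta=1/(2\mu)$.

Defects could in principle favour some solutions over others, which would destroy the uniformity of the shares. The next lemma shows that the symmetry of the clauses prevents this.

**Lemma 12.** *Under $P_\xi$, the distribution of $(x_{S^+},\sigma)$ is within distance $O(|\Gamma|^22^{-L})$ of $\Pi_\xi$.*

*Proof.* Call a defect model *proper* if every wire contributes as for agreeing phases, every clause contributes as for one of its three satisfying patterns, and there are no port factors. The patterns need not come from a common solution. We first compare the partition functions of proper models.

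Change the pattern of one clause by linear interpolation of the coefficients. At most $6N$ coefficients change, each by at most $8$, and
$$\frac{\partial\log\Xi}{\partial\alpha_s}=-\Pr(s\in D),\qquad\frac{\partial\log\Xi}{\partial\alpha_{st}}=-\Pr(s,t\in D). \tag{7}$$
The sites involved lie at the three tips. By Lemma 11(ii), isolating the three arms alters each of these probabilities by at most $2^{3-L}$. So the change in $\log\Xi$ differs by $O(N2^{-L})$ from the change in the isolated model. The latter change is zero, since a permutation of the three arms carries one satisfying pattern to the other. Changing the clauses one at a time shows that there is a number $\Xi_*$ such that every proper model has
$$\Xi=\Xi_*\big(1+O(|\Gamma|^22^{-L})\big). \tag{8}$$

Now let $\sigma$ be a solution, so that its model without port factors is proper. Insert the port factors one at a time. The $j$th factor multiplies the total weight by
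$$1+\theta x_{b(j)}\sigma_j\,\mathbb E(1-2\delta_{s_j})=1+\tfrac12x_{b(j)}\sigma_j+O(2^{-L}),$$
by Lemma 11(ii) and the choice of $\theta$. The number of ports depends only on $k$. Hence the total weight of $(x_{S^+},\sigma)$ in (4) is $\Xi_*$ times (2), with relative error $O(|\Gamma|^22^{-L})$. Solutions exist, so their total weight is at least a constant times $\Xi_*$.

Finally, let $e(\sigma)\ge1$. Replace the contributions of the violated wires and clauses by those of satisfied ones. This gives a proper model and changes at most $6Ne(\sigma)$ coefficients. By (7) and Lemma 11(i), it changes $\log\Xi$ by at most $48pNe(\sigma)\le Ne(\sigma)/2$. The port factors are bounded, so by (8) the weight of $(x_{S^+},\sigma)$ is $O(e^{-N/2})\,\Xi_*$. There are at most $2^{|\Gamma|}$ such $\sigma$, and $N=4|\Gamma|$. Their total probability is therefore $O(2^{-|\Gamma|})=O(2^{-L})$. $\square$

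*Proof of Theorem 8.* Part (i) holds by the definition of $\rho$. Since $L=2\ell$ and $|\Gamma|$ is polynomial in $\ell$, the errors in Lemmas 10–12 are $o(2^{-\ell})$.

For (ii), split $B$ into its set $B_0$ of sites and $B_1=B\cap S^+$. We choose one party for each $s\in B_0$. If $s$ is within distance $L$ in $F$ of a tip column, then it lies in an arm of a unique clause or port, and we choose the owner of that clause or port. Otherwise we choose the owner of the variable to which $s$ belongs. Let $\mathcal P$ be the set of chosen parties, and let $I(B)$ index the bits of $\xi$ that they hold. Then $|\mathcal P|+|B_1|\le k$, and $I(B)$ does not depend on $\xi$.

Suppose that $\sigma$ is a solution. The record of $(\mathcal P,B_1)$ determines the spins in $B_1$, the phases of the sites in $B_0$, and all defect coefficients within distance $L$ of $B_0$. It does so by a rule that does not involve $\xi$, since all wires agree and the clauses that fix $\xi$ always have the truth pattern $(1,0,0)$. By Lemma 11(ii), any two triples $(\xi,x_{S^+},\sigma)$ with the same record therefore give conditional distributions of $x_B$ within distance $2^{k+1-L}$.

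If $\xi$ and $\xi'$ agree on $I(B)$, Lemmas 10 and 12 let us couple the two models so that, with probability $1-o(2^{-\ell})$, both phase vectors are solutions and the records coincide. Hence the $B$-marginals are within distance $o(2^{-\ell})$.

It remains to check regularity and faithfulness. By (3) and Lemma 12, every cell of the $S^+$-marginal is at least $2^{-k-2}(1-\lambda)^2-o(1)$. If $Z$ is a proper subset of $S$, or if $Z=S$ and $\xi\notin\mathcal L$, then $\Delta(u,v\mid Z)=\lambda^2+o(1)$. If $Z=S$ and $\xi\in\mathcal L$, then $\Delta(u,v\mid S)=0$, because $S$ separates $u$ and $v$ in $U-uv$.

Finally, perturb the fields and the nonzero couplings of each $P_\xi$ so that it becomes faithful to its graph and moves by $o(2^{-\ell})$. All the properties above persist, with constants $c$ and $\gamma$ that depend only on $k$. $\square$

By Theorems 6 and 7, the threshold on these instances is exactly $k+1$. Blocks of that size decide the edge with a number of observations independent of $n$. Blocks of any size from $2$ to $k$ still determine it, but they are subject to both lower bounds.

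The same threshold holds for recovering the whole graph when $k\ge5$. Consider Ising models on subgraphs of a triangle-free $U$ with $\kappa(U)\le k$, under the above bounds on degrees and parameters. Given a cut for an edge $st$, the conditional log odds ratio of $s$ and $t$ is $4J_{st}$, and the cells of tables of bounded size are bounded below. So the proof of Theorem 6, applied only to the full cut, recovers every edge in polynomial time from blocks of size $k+1$. Theorem 7 rules out size $k$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5. Discussion

The length of questionnaire needed to recover a CG depends on how the answers are used. Independence statements require blocks of size $\kappa(U)+2$. Marginal distributions require only the cliques of $U$. Under the regularity assumption, efficient recovery is possible with the cliques together with blocks of size $\kappa(U)+1$. For a large square grid, these three sizes are five, two, and four. Theorem 7 shows that the advice of [9], to observe a separator together with the variables of interest, has a computational justification even when identification does not require it.

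Theorem 7 is a worst-case result, and its constants depend on $k$. It does not say that smaller blocks fail for a particular prior graph such as the grid. Its hard instances are undirected, so it applies to every class of CGs that contains them, but it says nothing about a structure known to be a directed acyclic graph. The reduction uses advice, which is why the assumption is $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. We leave open the threshold for directed acyclic graphs and for planar prior graphs.
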